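# TOKEN CREDIT ASSIGNMENT AS BACKWARD REGRESSION IN RLVR: ONE ENDPOINT MAKES ANY TEACHER SAFE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Teacher–student likelihood ratios supply dense token credit for reinforcement learning with verifiable rewards (RLVR), but a biased teacher can turn the expected update against the verifier. Unbiased estimators avoid this at a worst-case variance proportional to the response length. We show that one verifier outcome suffices to avoid both problems. Our rule, Suffix-Audited Value Evidence (SAVE), multiplies each increment of the teacher's value path by the fraction of the remaining credit budget that the path goes on to deliver. For every student, teacher and binary verifier, its expected logit update does not lower the success probability to first order. The improvement is strict whenever the teacher's terminal value is correlated with the outcome, with either sign. Under success-conditioned evidence, the mean credit matches the Bellman advantages to relative squared error $2\delta$. Under any evidence, the total second moment is at most $\log(1/\delta)$, at every response length. We also characterize all single-rollout rules with this ascent guarantee. The characterization shows that the logarithm is optimal, and that exact sampled-token credit cannot be both safe and locked to the endpoint budget.

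## 1 INTRODUCTION

RLVR trains a language model from one binary judgment per response. REINFORCE and group relative policy optimization (GRPO) pass that judgment to every token (Williams, 1992; Shao et al., 2024). The update follows the verifier, but its noise grows with the response length $T$. On-policy distillation (OPD) gives each token its own signal (Agarwal et al., 2024), but the signal expresses the teacher's preferences.

Anonymous (2026) connects the two through a boundary-value problem. If the teacher is the student conditioned on success, its likelihood ratios reproduce the Bellman value path, whose increments sum to the outcome minus the initial value. For other teachers, their ELVER methods force the reconstructed path through those endpoints. The aim is to use the teacher's information while keeping the verifier's objective. Whether the resulting update increases that objective is left open, and Section 4.1 shows that it need not.

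We ask whether any rule can meet this aim without trusting the teacher and without paying a factor of $T$. A rollout contains $T$ teacher recommendations and only one verified bit, so the recommendations cannot be checked separately. They can, however, be checked by suffix. Let $N_t$ be the value path implied by the teacher, and let $R$ be the outcome. We weight the teacher's recommendation at position $t$ by

$$h_t=\frac{N_{T+1}-N_t}{R-N_t}.\tag{1}$$

This is the *reciprocal* of the factor that would stretch the remaining path onto the endpoint. The update can be harmful at an individual prefix. In expectation, the later positions always repay the loss.

We make three contributions:

- We prove that SAVE is an ascent rule for every teacher, is accurate under exact evidence, and has a horizon-free second moment (Theorem 3). The underlying inequality applies to arbitrary token scores and to several teachers at once (Theorem 2).
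- We classify all safe single-rollout rules. Up to a term with no effect on improvement, each has the mean of a sum of suffix reweightings (Theorem 5).
- We prove that SAVE has the optimal order of second moment, and that it improves on every unbiased rule by a factor of order $T$ on explicit instances (Theorem 6).

## 2 RELATED WORK

**Teacher evidence as token credit.** Hindsight credit assignment expresses advantages through outcome-conditioned policies (Harutyunyan et al., 2019). OPPO accumulates surrogate hindsight evidence and ties the sign of each credit to the outcome (Li et al., 2026). ELVER and Residual Advantage fix the total credit (Anonymous, 2026; Chen & Pang, 2026). Nguyen et al. (2026) show that preserving signs and totals need not preserve the gradient. They also report a setting where privileged likelihoods predict success at about chance level, which motivates a guarantee for arbitrary teachers.

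**Improvement guarantees for distillation.** Divergence minimization toward a better teacher can lower reward (Agrawal et al., 2026). OPDVR guarantees improvement under a soft-value assumption on the teacher (Lin et al., 2026). Sabbaghi et al. (2026) weight outcome advantages by teacher ratios and analyze a prefixwise proximal step. The closest method is VOPD (Shi et al., 2026), which adjusts a full-vocabulary teacher update by its within-group correlation with the verifier. The idea of regressing the outcome on teacher evidence is already present there. Our coefficient is specific to a position and uses only the suffix of the same rollout. This restriction yields the guarantee for every teacher.

**Variance reduction and proof techniques.** All-action gradients (Petit et al., 2019) and trajectory-wise control variates (Cheng et al., 2019) are standard, and we use both ideas. Regressing a payoff on a martingale is the basis of quadratic hedging (Föllmer & Sondermann, 1986). Our main inequality runs the be-the-leader argument (Kalai & Vempala, 2005) backward through the prefix tree, with the log-determinant potential of online regression (Azoury & Warmuth, 2001). The classification uses a special case of the decomposition of positive semidefinite matrices with chordal sparsity (Agler et al., 1988), which we prove directly.

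## 3 PRELIMINARIES

### 3.1 RLVR AND BELLMAN ADVANTAGES

Fix a prompt, a finite vocabulary, a student $p$ and a teacher $q$. A response $\tau=y_{1:T}$ is sampled from $p$, with prefixes $s_t=y_{<t}$. Shorter responses are padded. We keep only tokens of positive student probability and assume that the teacher is supported on them. Write $P(s)$ for the probability of visiting $s$, write $\mathbb E_t$ for expectation given $s_t$, and write $u\succ s$ when $u$ strictly extends $s$.

A *verifier* is a function $r(\tau)\in[0,1]$, and the outcome is $R\sim\mathrm{Bernoulli}(r(\tau))$. It is *deterministic* if $r$ is $\{0,1\}$-valued. Define

$$V(s)=\mathbb E[R\mid s],\qquad A_s(y)=V(sy)-V(s),\qquad v=V(s_1)=J(p).$$

We are also given an estimate $\hat v\in(0,1)$ that does not use the current rollout, such as a smoothed leave-one-out mean. The evidence is *exact* if the verifier is deterministic, $\hat v=v$, and $q(y\mid s)=p(y\mid s)V(sy)/V(s)$ whenever $V(s)>0$.

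### 3.2 CREDIT RULES, GAIN AND ENERGY

Let $H_s$ be the mean-zero functions in $L^2(p(\cdot\mid s))$, with inner product $\langle\cdot,\cdot\rangle_s$. A *field* $f$ assigns $f_s\in H_s$ to each nonterminal prefix. We abbreviate $f_t=f_{s_t}$, with norm taken in $H_{s_t}$, and set

$$\langle f,g\rangle=\sum_sP(s)\langle f_s,g_s\rangle_s .$$

Orthogonality of martingale increments gives $\|A\|^2=\operatorname{Var}r(\tau)$.

A *credit rule* outputs $a_t(\tau,R)\in H_{s_t}$ at each position. It may depend arbitrarily on $p,q,\hat v$, but it sees the verifier only through $R$. Its gradient estimate is

$$\sum_t\sum_yp(y\mid s_t)\,a_t(y)\,\nabla\log p(y\mid s_t).$$

A *sampled-token* credit $c_t$, which multiplies $\nabla\log p(y_t\mid s_t)$, is the special case $a_t(y)=c_t(\mathbf 1\{y=y_t\}/p(y_t\mid s_t)-1)$.

The *mean field*, *gain* and *energy* of a rule are

$$\bar a_s=\mathbb E[a_t\mid s_t=s],\qquad \mathcal G=\langle\bar a,A\rangle,\qquad \mathcal E=\mathbb E\sum_t\|a_t\|^2 .\tag{2}$$

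By the policy-gradient identity, $\mathcal G$ is the derivative of $J$ when the logits move along $\bar a$. The ratio $\mathcal G^2/\mathcal E$ is a signal-to-noise ratio that is unaffected by rescaling the rule. On fair binary tokens, the REINFORCE credit $R-v$ has $\bar a=A$ and $\mathcal E=Tv(1-v)$.

A rule is **safe** if $\mathcal G\ge0$ for every verifier. It is *statewise safe* if $\langle\bar a_s,A_s\rangle_s\ge0$ for every verifier and every prefix. It is *unbiased* if $\bar a=A$ for every verifier. Unbiased rules are statewise safe.

## 4 BACKWARD REGRESSION FOR TOKEN CREDIT ASSIGNMENT

### 4.1 ENDPOINT LOCKING AND DESIGN REQUIREMENTS

**Proposition 1 (No drift without information).** *Let $c\in(0,1)$. If $\mathcal G\ge0$ for all verifiers with $v=c$, then $\bar a=0$ under the constant verifier $r\equiv c$.*

*Proof.* Let $\bar a^c$ be the mean field under $r\equiv c$. For any field $f$ and small $|\epsilon|$, the function $c+\epsilon\sum_tf_t(y_t)$ is a verifier with initial value $c$ and advantage $\epsilon f$. Since $\bar a$ is affine in $r$, the gain under this verifier is $\epsilon\langle\bar a^c,f\rangle+O(\epsilon^2)$. Both signs of $\epsilon$ are allowed, so $\bar a^c=0$. □

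Consider two fair binary tokens, with teacher ratio $\rho\in\{1/2,3/2\}$ at the first and ratio $1$ at the second. Let $r\equiv\hat v=1/2$. ELVER-Box chooses its internal value $z$ to minimize

$$\frac{(z-\rho/2)^2}{1+\rho^2}+\frac{(R-z)^2}{2},\qquad\text{so}\qquad z=\frac{\rho+(1+\rho^2)R}{3+\rho^2}\in[0,1].$$

Its mean credit for the first token is $(\rho-1)/(3+\rho^2)$. The corresponding means are $(\rho-1)/4$ for ELVER-Affine, $\log\rho$ for OPD, and $\frac12\log\rho$ for OPDVR. Each depends on the token. By Proposition 1, each method has negative gain for some verifier, even with an exact initial value.

**Design requirements.** We seek a rule with three properties.

I. **Safety.** The gain is nonnegative for every teacher and verifier.

II. **Accuracy under exact evidence.** The mean field matches $A$ to a prescribed relative error.

III. **Horizon-free energy.** The energy has a bound independent of $T$, the teacher and the verifier.

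### 4.2 SUFFIX REGRESSION FOR ARBITRARY EVIDENCE

Let $e=(e^1,\dots,e^k)$ be any $k$ fields, such as centered log-ratios from $k$ teachers. Put

$$Z_t=\sum_{j<t}e_j(y_j),\qquad S_t=\mathbb E_t[e_t(y_t)e_t(y_t)^\top].$$

A *variance budget* is a family of positive definite matrices $U_t=U(s_t)$, $t\le T+1$, satisfying

$$\mathbb E_tU_{t+1}+S_t\preceq U_t.\tag{3}$$

For any baseline $b_t=b(s_t)\in[0,1]$, define

$$h_t=(R-b_t)\,U_t^{-1}(Z_{T+1}-Z_t),\qquad a_t(y)=h_t^\top e_t(y).\tag{4}$$

**Theorem 2 (Backward regression).** *Let $K_1=\operatorname{Cov}(R,Z_{T+1})$ and $\Gamma=K_1^\top U_1^{-1}K_1$. For every verifier, rule (4) satisfies*

$$\|\bar a-A\|^2\le\|A\|^2-\Gamma,\qquad\text{equivalently}\qquad 2\mathcal G\ge\Gamma+\|\bar a\|^2,\tag{5}$$

$$\mathcal E\le\mathbb E\sum_t\operatorname{tr}(U_t^{-1}S_t)\le\log\det U_1-\mathbb E\log\det U_{T+1}.\tag{6}$$

*Proof.* Define $K_t=\mathbb E_t[R(Z_{T+1}-Z_t)]$ and $\beta_t=U_t^{-1}K_t$. Since $Z$ is a martingale, $\mathbb E_th_t=\beta_t$ and $\bar a_t=\beta_t^\top e_t$. Since $e_t$ is centered,

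$$K_t=g_t+\mathbb E_tK_{t+1},\qquad g_t=\mathbb E_t[A_t(y_t)e_t(y_t)].$$

Let $\Gamma_t=\max_\lambda(2\lambda^\top K_t-\lambda^\top U_t\lambda)$, which is attained at $\beta_t$. By (3),

$$\begin{aligned}
\Gamma_t&\le 2\beta_t^\top g_t-\beta_t^\top S_t\beta_t+\mathbb E_t\big[2\beta_t^\top K_{t+1}-\beta_t^\top U_{t+1}\beta_t\big]\\
&\le\|A_t\|^2-\|A_t-\bar a_t\|^2+\mathbb E_t\Gamma_{t+1}.
\end{aligned}$$

Take expectations and sum over $t$. As $\Gamma_1=\Gamma$ and $\Gamma_{T+1}=0$, this proves (5).

Summing (3) shows that $\operatorname{Cov}(Z_{T+1}\mid s_t)\preceq U_t$. Together with $|R-b_t|\le1$, this gives $\mathbb E_t[h_th_t^\top]\preceq U_t^{-1}$. Hence

$$\mathbb E_t\|a_t\|^2\le\operatorname{tr}(U_t^{-1}S_t)\le\log\det U_t-\log\det(U_t-S_t)\le\log\det U_t-\mathbb E_t\log\det U_{t+1}.$$

The second inequality applies $x\le-\log(1-x)$ to eigenvalues. The third uses (3) and the concavity of $\log\det$. Summing proves (6). □

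**Comparison with the best use of the teachers.** Since $K_1=\langle A,e\rangle$, inequality (5) reads

$$\|\bar a-A\|^2\le\min_{\lambda\in\mathbb R^k}\Big\{\|\lambda^\top e-A\|^2+\lambda^\top\big(U_1-\operatorname{Cov}Z_{T+1}\big)\lambda\Big\}.$$

Up to the unused variance budget, the mean credit is as accurate as the best linear combination of teachers chosen with knowledge of $A$. The leading constant is one.

For example, take one token score standardized to unit variance at each prefix, and let $U_t=(1+\delta)T-t+1$ with $\delta>0$. If the summed score has correlation $\gamma$ with $R$, then $\Gamma=\gamma^2v(1-v)/(1+\delta)$ and $\mathcal E\le\log(1+1/\delta)$. This places no bound on the teacher–student divergence.

### 4.3 SUFFIX-AUDITED VALUE EVIDENCE

To meet Goal II, we use the teacher's value path as the evidence. Define

$$M(s_1)=\hat v,\qquad M(sy)=\min\Big\{1,\;M(s)\frac{q(y\mid s)}{p(y\mid s)}+\xi_s\Big\},$$

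where $\xi_s\ge0$ is the least number for which $\sum_yp(y\mid s)M(sy)=M(s)$. Such a number exists by continuity, since the mean is at most $M(s)$ at $\xi_s=0$ and equals $1$ at $\xi_s=1$. Thus $M$ is a $[0,1]$-valued martingale. Under exact evidence, $M=V$.

For $\delta\in[0,1)$, put

$$N=\delta\hat v+(1-\delta)M,\qquad e_s(y)=N(sy)-N(s),\qquad U=N(1-N).$$

Define $h_t$ by (1), with $h_t=0$ if $N_t\in\{0,1\}$.

**SAVE-Dense.** The full-vocabulary rule is

$$a_t(y)=h_t\,e_t(y).\tag{7}$$

Where $\xi_{s_t}=0$, this is a gradient step on $\mathrm{KL}(q(\cdot\mid s_t)\,\|\,p(\cdot\mid s_t))$ with the fixed, possibly negative weight $(1-\delta)M_th_t$.

**SAVE-Token.** Let $\ell_t=\max_y e_t(y)^2/(e_t(y)^2+U(s_ty))$, with $0/0=0$. The sampled-token rule is

$$c_t=(1-\ell_t)\,h_{t+1}\,e_t(y_t)+\ell_t\big(e_t(y_t)+R-N_{T+1}\big).\tag{8}$$

Both rules need only $\hat v$, the outcome, and the two next-token distributions along the sampled response.

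**Theorem 3 (One endpoint makes any teacher safe).** *For any student, teacher, verifier, horizon and estimate $\hat v$, let*

$$\Gamma=(1-\delta)^2\,\frac{\operatorname{Cov}(R,M_{T+1})^2}{\hat v(1-\hat v)}.$$

*(a) Both rules satisfy (5). In particular, $\mathcal G\ge\Gamma/2\ge0$.*

*(b) Under exact evidence, $\|\bar a-A\|^2\le2\delta\|A\|^2$. If also $\delta=0$, then (7) equals $A_t$ and (8) equals $A_t(y_t)$ on every rollout.*

*(c) SAVE-Dense has $\mathcal E\le\min\{T,\log(1/\delta)\}$. If all token probabilities are at least $p_{\min}$, SAVE-Token has $\mathbb E\sum_tc_t^2\le10\,p_{\min}^{-1}\log(1/\delta)$.*

*Proof for SAVE-Dense.* First let $\delta>0$. Checking $R=0$ and $R=1$ gives

$$\frac1{R-N_t}=\frac{R-(1-N_t)}{U_t}.$$

Since $N$ is a martingale, $\mathbb E_tU_{t+1}+S_t=U_t$. Rule (7) is therefore rule (4) with $b_t=1-N_t$, which proves (a). Concavity of $x(1-x)$ gives $U_{T+1}\ge\delta U_1$, and we also have $S_t\le U_t$. Thus (6) proves (c).

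The credits are continuous as $\delta\downarrow0$, because $e_t=0$ whenever $M_t\in\{0,1\}$. Hence (a) and (c) extend to $\delta=0$.

Under exact evidence, $M_{T+1}=R$ and $\Gamma=(1-\delta)^2\|A\|^2$, which gives the bound in (b). At $\delta=0$, we have $e=A$, and $h_t=1$ wherever $e_t\ne0$. □

Appendix A.1 proves the claims for SAVE-Token.

The quantity $\Gamma$ has two simple interpretations. For a deterministic verifier with $\hat v=v$, let $\Delta=\mathbb E[M_{T+1}\mid R=1]-\mathbb E[M_{T+1}\mid R=0]$. By (5), $\mathcal G\ge\sqrt\Gamma\,\|\bar a\|$, so the cosine between $\bar a$ and $A$ is at least $(1-\delta)|\Delta|$. Separately, if the cap in $M$ is never active, then $\operatorname{Cov}(R,M_{T+1})=\hat v\,(J(q)-J(p))$. In that case any teacher whose accuracy differs from the student's gives strict improvement, including a worse teacher.

**Corollary 4 (Function approximation and finite steps).** *Consider a rule satisfying (5). Let $\Pi$ be the orthogonal projection onto a subspace of fields, and let $\varepsilon=\|A-\Pi A\|^2$. Then*

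$$\langle\Pi\bar a,A\rangle\ge(\Gamma-\varepsilon)/2.\tag{9}$$

*Suppose further that the subspace is spanned by centered, position-specific features $\phi_t(s,y)\in\mathbb R^d$ with $\mathbb E[\phi_t\phi_t^\top]=I$ and $|\phi_t|^2\le\kappa$. From one rollout, form*

$$w_t=\sum_yp(y\mid s_t)a_t(y)\phi_t(s_t,y),\qquad p^+(y\mid s)\propto p(y\mid s)\,e^{\eta w_t^\top\phi_t(s,y)}.$$

*For every $\eta>0$,*

$$\mathbb EJ(p^+)-J(p)\ge\tfrac12\eta(\Gamma-\varepsilon)-\tfrac12\eta^2\kappa^2\mathcal E.\tag{10}$$

The proof is in Appendix A.2. When the subspace is spanned by the scores of a parameterized student, $\Pi\bar a$ is the mean natural-gradient step (Kakade, 2001). For SAVE-Dense with $\delta>0$ and $\Gamma>\varepsilon$, a suitable step size gives expected improvement at least

$$\frac{(\Gamma-\varepsilon)^2}{8\kappa^2\log(1/\delta)}$$

from one rollout, although the policy has $dT$ parameters.

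### 4.4 SUMMARY: SAFETY, ACCURACY AND ENERGY

Table 1: Guarantees of single-rollout credit rules. The lower bound on energy is proved in Appendix A.4 for $T\ge9$.

| Rule | Safe for every teacher | Under exact evidence | Worst-case energy |
|---|---|---|---|
| REINFORCE or any unbiased rule | Yes | Correct mean | At least $T/16$ |
| ELVER-Affine, ELVER-Box | No | Exact without clipping | Not analyzed here |
| SAVE-Dense, $\delta=0$ | Yes | Exact on every rollout | At most $T$ |
| SAVE-Dense, $\delta>0$ | Yes | Mean has relative squared error at most $2\delta$ | At most $\log(1/\delta)$ |

Safe rules are closed under nonnegative combinations. Any positive multiple of the uniform credit $(R-\hat v)/T$ can therefore be added to SAVE, so that learning continues when the teacher is uninformative.

## 5 CLASSIFICATION AND OPTIMALITY

### 5.1 ALL SAFE RULES

Call a field a *path field* if it vanishes outside the prefixes of one response.

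**Theorem 5 (Classification).** *A credit rule is safe if and only if there are finitely many path fields $f^i$ and skew-adjoint maps $W_s$ on $H_s$ such that, for every verifier,*

$$P(s)\,\bar a_s=W_sA_s+\sum_if^i_s\Big(x^i_s+2\sum_{u\succ s}x^i_u\Big),\qquad x^i_u=\langle f^i_u,A_u\rangle_u.\tag{11}$$

*Its gain is then $\mathcal G=\sum_i(\sum_sx^i_s)^2$. Every choice of $(f^i)$ and $(W_s)$ is realized by a credit rule.*

The skew term contributes no gain. Each remaining term follows a proposed direction in proportion to its covariance with the outcome over the suffix, counting the current position at half weight. Suffix reweighting thus generates every safe update available from one rollout. Appendix A.3 gives the proof.

### 5.2 LOWER BOUNDS

**Theorem 6 (Optimality).**

*(a) **The weight (1) is forced.** Let the evidence be exact for a deterministic verifier $R'$. Suppose a safe rule outputs the full advantage field of $R'$ at every visited prefix whenever $R=R'(\tau)$. Then, for $x\in\{0,1\}$, the conditional mean $\mathbb E[a_t(\tau,x)\mid s_t,R']$ is the SAVE-Dense credit for outcome $x$ with $\delta=0$. Under any verifier that is a function of $R'$, SAVE-Dense is the almost surely unique minimizer of energy among such rules.*

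*(b) **The logarithm is necessary.** For each $T$ there is an exact-evidence instance with the following property for all $\delta\in(0,1)$. Any safe rule that satisfies $\|\bar a-A\|^2\le2\delta\|A\|^2$ on this instance has*

$$\mathcal E\ge2^{-8}\min\{T,\lfloor\log_2(1/\delta)\rfloor-4\}$$

*under some deterministic verifier.*

*(c) **Statewise safety costs a factor of order $T$.** For each $T\ge9$ there is an instance with fair binary tokens on which every statewise safe rule has $\mathcal G^2\le\mathcal E/T$. On the same instance, both SAVE rules with $\delta=1/2$ have $\mathcal G^2/\mathcal E\ge c_0$, for an absolute constant $c_0>0$. Against any given unbiased rule, this separation also holds with a deterministic verifier.*

*(d) **Endpoint locking must be given up.** For each $T\ge2$ there is an exact-evidence instance on which no safe sampled-token rule has both $\bar a=A$ and $\sum_tc_t(\tau,x)=x-\hat v$ for all $\tau$ and $x$.*

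The proofs are in Appendix A.4. By Theorems 3 and 6(b), the minimax energy of a safe rule with accuracy $2\delta$ is $\Theta(\min\{T,\log(1/\delta)\})$ for $\delta\le1/32$.

Part (c) also explains the approximation term in (9). A rule with nonnegative gain after projection onto *every* subspace is statewise safe, as projection onto a single $H_s$ shows. Such a rule must pay the factor $T$.

These lower bounds concern rules that observe one outcome. They use the definition of safety in Section 3.2, which includes randomized verifiers and verifiers for which $\hat v$ is wrong.

## 6 CONCLUSION

A single verifier outcome can make arbitrary teacher evidence safe at a cost independent of the response length. The outcome does this by testing each suffix of the teacher's value path. SAVE achieves the optimal order of energy for its accuracy, and the same suffix mechanism generates all safe single-rollout rules.

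The guarantees concern logit-space and natural-gradient updates. They do not cover ordinary gradient descent on an arbitrary network. The gain also depends on how informative the evidence is. If accumulated likelihood ratios collapse early in a response, the standardized scores of Section 4.2 may be more useful than the value path. We have not tested either version on language models.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A ADDITIONAL ANALYSIS AND PROOFS

### A.1 THE SAMPLED-TOKEN RULE

We prove Theorem 3 for rule (8). Use $K_t,\beta_t,\Gamma_t$ from the proof of Theorem 2. If $U_t=0$, then $N$ is constant afterward, so $K_t=0$, and we set $\beta_t=\Gamma_t=0$. In all cases,

$$K_t=U_t\beta_t,\qquad\Gamma_t=U_t\beta_t^2,\qquad\mathbb E_th_t=\beta_t.$$

Fix $s_t$. Write $e=e_t(y_t)$ and $\alpha=A_t(y_t)$, and use primes for quantities at time $t+1$.

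**Gain.** Conditioning (8) on $s_{t+1}$ gives

$$\mathbb E_{t+1}c_t=(1-\ell_t)\beta'e+\ell_t\alpha+\ell_t\big(V(s_t)-N_t\big).$$

The field $\bar a_t$ is this function of $y_t$ minus its mean. Thus $A_t-\bar a_t$ is the centered version of $(1-\ell_t)(\alpha-\beta'e)$, and

$$\|A_t-\bar a_t\|^2\le(1-\ell_t)\,\mathbb E_t(\alpha-\beta'e)^2.\tag{12}$$

For every real $\lambda$,

$$\begin{aligned}
2\lambda(K'+e\alpha)-\lambda^2(U'+e^2)&=\Gamma'+\alpha^2-U'(\lambda-\beta')^2-(\alpha-\lambda e)^2\\
&\le\Gamma'+\alpha^2-(1-\ell_t)(\alpha-\beta'e)^2.
\end{aligned}\tag{13}$$

When $U'>0$, the inequality follows from $1-\ell_t\le(1+e^2/U')^{-1}$ and the Cauchy–Schwarz bound

$$(\alpha-\beta'e)^2\le(1+e^2/U')\big[(\alpha-\lambda e)^2+U'(\lambda-\beta')^2\big].$$

When $U'=0$, either $e=0$ or $\ell_t=1$, and the inequality is immediate.

Set $\lambda=\beta_t$ in (13) and apply $\mathbb E_t$. The left side becomes $\Gamma_t$. Using (12),

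$$\Gamma_t\le\mathbb E_t\Gamma_{t+1}+\|A_t\|^2-\|A_t-\bar a_t\|^2.$$

This telescopes to (5).

**Exact evidence.** The error bound follows from (5) as before. Now let $\delta=0$, so that $R=N_{T+1}$ and $e=\alpha$. If $U'>0$, then $h_{t+1}=1$. If $U'=0$, then $e=0$ or $\ell_t=1$. In each case $c_t=\alpha$.

**Second moment.** Let $\delta>0$. We have

$$\mathbb E_{t+1}h_{t+1}^2\le1/U',\qquad(1-\ell_t)e^2\le\ell_tU',\qquad|e+R-N_{T+1}|\le2.$$

Hence $\mathbb E_tc_t^2\le2\ell_t+8\ell_t^2\le10\ell_t$. Moreover,

$$p_{\min}\ell_t\le\mathbb E_t\frac{e^2}{e^2+U'}\le\mathbb E_t\log\frac{U'+e^2}{U'}\le\log U_t-\mathbb E_t\log U',$$

where the last step is Jensen's inequality. Sum over $t$ and use $U_{T+1}\ge\delta U_1$. □

### A.2 FUNCTION APPROXIMATION AND FINITE STEPS

*Proof of Corollary 4.* By (5),

$$\langle\Pi\bar a,A\rangle=\mathcal G-\langle\bar a,A-\Pi A\rangle\ge\tfrac12\Gamma+\tfrac12\|\bar a\|^2-\|\bar a\|\sqrt\varepsilon\ge\tfrac12(\Gamma-\varepsilon).$$

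For the second claim, fix $w$ and let $f_t=w_t^\top\phi_t$. Let $\psi(\eta)$ be the log-probability of a fresh response under the tilted policy. Then $-\psi''$ is a sum of conditional variances of the $f_t$, so

$$0\le-\psi''\le\kappa\sum_t|w_t|^2.$$

Since $\mathbb E_\eta[(\psi')^2+\psi'']=0$,

$$|J''(\eta)|=\Big|\mathbb E_\eta\big[(R-\tfrac12)\big((\psi')^2+\psi''\big)\big]\Big|\le\mathbb E_\eta[-\psi'']\le\kappa\sum_t|w_t|^2 .$$

Also $J'(0)=\langle f,A\rangle$. Orthonormality of the features gives $\mathbb Ef=\Pi\bar a$, and Cauchy–Schwarz gives $|w_t|^2\le\kappa\|a_t\|^2$. Taylor's theorem, averaged over $w$, proves (10). □

### A.3 CLASSIFICATION OF SAFE RULES

*Proof of Theorem 5.*

**Sufficiency and realization.** Pair (11) with $A_s$ and sum over $s$. The skew terms vanish. The support of each $f^i$ is totally ordered, so it contributes $(\sum_sx^i_s)^2\ge0$.

To realize the term belonging to a path field $f$, put $\tilde f_s=f_s/P(s)$ and use

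$$a_t=R\Big(\tilde f_t(y_t)+2\sum_{j>t}\tilde f_j(y_j)\Big)f_t.$$

Given $s_t=s$, a prefix $u\succeq s$ is visited with probability $P(u)/P(s)$, and $\mathbb E[R\tilde f_u(y)\mid u]=x_u/P(u)$. This gives the required mean. To realize a skew term, apply $W_s/P(s)$ to the REINFORCE credit. Adding these rules realizes (11).

**A safe rule responds only to the suffix.** Let $D_t=a_t(\tau,1)-a_t(\tau,0)$. Applying Proposition 1 to two different constants gives

$$\mathbb E[a_t(\tau,0)\mid s_t]=\mathbb E[a_t(\tau,1)\mid s_t]=0.\tag{14}$$

Therefore, for every verifier,

$$\bar a_s=\mathbb E\big[(r(\tau)-V(s))D_t\mid s\big]=\mathbb E\Big[D_t\sum_{j\ge t}A_j(y_j)\Bigm| s\Big].\tag{15}$$

It follows that $P(s)\bar a_s=\sum_{u\succeq s}L_{su}A_u$ for linear maps $L_{su}:H_u\to H_s$ that do not depend on the verifier. The gain is the quadratic form

$$Q(A)=\sum_{s\preceq u}\langle A_s,L_{su}A_u\rangle_s.\tag{16}$$

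Every sufficiently small field is the advantage of a verifier, as in Proposition 1. Hence $Q$ is positive semidefinite.

**Elimination from the leaves.** Choose a basis in each $H_s$. The form $Q$ couples two coordinates only if their prefixes are comparable.

Select a coordinate at a deepest remaining prefix $u$. If its diagonal coefficient is zero, positive semidefiniteness implies that it does not occur in the form. Otherwise, complete the square in that coordinate. The square involves only coordinates at $u$ and its ancestors.

The remainder is positive semidefinite, because it is the minimum of the form over the eliminated coordinate. It still couples only comparable prefixes, because the ancestors of $u$ are totally ordered. Repeating this step gives

$$Q(A)=\sum_i\Big(\sum_s\langle f^i_s,A_s\rangle_s\Big)^2$$

for finitely many path fields $f^i$.

Finally, compare coefficients with (16). For $u\succ s$, we obtain $L_{su}=2\sum_if^i_s\langle f^i_u,\cdot\rangle_u$. The symmetric part of $L_{ss}$ is $\sum_if^i_s\langle f^i_s,\cdot\rangle_s$. Taking $W_s$ to be its skew part proves (11). □

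### A.4 UNIQUENESS AND LOWER BOUNDS

*Proof of Theorem 6(a).* Here $M_t=\Pr(R'=1\mid s_t)$, and $e$ is the advantage field of $R'$. Suppose $0<M_t<1$. On $\{R'=1\}$, we have $a_t(\tau,1)=e_t$. On $\{R'=0\}$, we have $a_t(\tau,0)=e_t$. Equation (14) therefore forces

$$\mathbb E[a_t(\tau,1)\mid s_t,R'=0]=-\frac{M_t}{1-M_t}e_t,\qquad \mathbb E[a_t(\tau,0)\mid s_t,R'=1]=-\frac{1-M_t}{M_t}e_t.$$

In all four cases, the conditional mean is $e_t(R'-M_t)/(x-M_t)$. If $M_t\in\{0,1\}$, then $R'$ is determined and (14) makes the conditional mean zero.

When $r$ is a function of $R'$, the outcome is independent of $\tau$ given $R'$. SAVE-Dense then equals $\mathbb E[a_t\mid s_t,R',R]$. Conditional Jensen's inequality and its equality case finish the proof. □

*Proof of Theorem 6(b).* Use tokens in $\{0,1\}$, and let $R'=1$ when the response contains a $1$. Let $z_t$ be the prefix of $t-1$ zeros. Choose the student so that the first $1$ occurs at position $t$ with probability $2^{-t-1}$, and take the exact teacher. Then

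$$P(z_t)=\tfrac12+2^{-t},\qquad V(z_t)\le\min\{\tfrac12,2^{1-t}\}.$$

The token $1$ has advantage at least $1/2$ at $z_t$, so $P(z_t)\|A_{z_t}\|^2\ge2^{-t-3}$.

Let $t\le\min\{T,\log_2(1/\delta)-4\}$. Since $\|A\|^2\le1/4$, the accuracy assumption gives $\|\bar a-A\|^2\le\delta/2\le2^{-t-5}$. By the triangle inequality, $P(z_t)\|\bar a_{z_t}\|^2\ge2^{-t-5}$. Applying Cauchy–Schwarz to (15),

$$\|\bar a_{z_t}\|^2\le\operatorname{Var}(R'\mid z_t)\,\mathbb E[\|D_t\|^2\mid z_t]\le2^{1-t}\,\mathbb E[\|D_t\|^2\mid z_t].$$

Thus $\mathbb E\|D_t\|^2\ge2^{-6}$ for each such $t$. The average of the energies under the verifiers $R'$ and $1-R'$ is

$$\tfrac12\,\mathbb E\sum_t\big(\|a_t(\tau,0)\|^2+\|a_t(\tau,1)\|^2\big)\ge\tfrac14\,\mathbb E\sum_t\|D_t\|^2.$$

One of these two verifiers gives the stated bound. □

*Proof of Theorem 6(c).*

**A general bound.** For a statewise safe rule, $\sum_{u\succeq s}\langle A_s,L_{su}A_u\rangle_s$ is nonnegative for every field. It is affine in $A_u$ for each $u\succ s$, so $L_{su}=0$. Equation (15) reduces to $\bar a_s=\mathbb E[D_tA_s(y_t)\mid s]$, and hence

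$$\|\bar a_s\|\le\|A_s\|\,\mathbb E[\|D_t\|^2\mid s]^{1/2}.\tag{17}$$

For any response,

$$r\|a_t(\tau,1)\|^2+(1-r)\|a_t(\tau,0)\|^2\ge r(1-r)\|D_t\|^2.$$

If $r(1-r)\ge\omega$ everywhere, then (17) and Cauchy–Schwarz give

$$\omega\,\mathcal G^2\le\mathcal E\cdot\mathbb E\sum_t\|A_t\|^4.\tag{18}$$

**The instance.** Let $m=\lfloor\sqrt T\rfloor$. The fair tokens drive a walk $X_t$ that starts at $1/2$, has steps $\pm1/(2m)$, and is absorbed at $0$ and $1$. Set $q(y\mid s)=p(y\mid s)X(sy)/X(s)$ where $X(s)>0$, and $q=p$ elsewhere. With $\hat v=1/2$, we have $M=X$. Take $r=1/4+X_{T+1}/2$.

We may use $\omega=3/16$. Also $\|A_t\|^2\le1/(16m^2)$ and $\|A\|^2\le1/16$. By (18),

$$\mathcal G^2\le\frac{\mathcal E}{48m^2}\le\frac{\mathcal E}{12T}.$$

Let $\pi$ be the probability of absorption by the end of the response. The terminal value gives $\operatorname{Var}X_{T+1}\ge\pi/4$. Summing squared increments gives $\operatorname{Var}X_{T+1}\ge(1-\pi)T/(4m^2)\ge(1-\pi)/4$. Therefore $\operatorname{Var}X_{T+1}\ge1/8$ and $\operatorname{Cov}(R,X_{T+1})\ge1/16$.

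Whenever this covariance is at least $1/32$, Theorem 3 with $\delta=1/2$ gives $\mathcal G\ge2^{-11}$. Both SAVE rules have $\mathcal E\le20\log2<16$, since $\|a_t\|^2=c_t^2$ for sampled credit on fair binary tokens. Thus $c_0=2^{-26}$ suffices.

**Deterministic verifiers.** Draw a label $R^*(\tau)\sim\mathrm{Bernoulli}(r(\tau))$ independently for each response, and regard the resulting table as a deterministic verifier. Over this draw, $\operatorname{Cov}_\tau(R^*,X_{T+1})$ has mean at least $1/16$ and variance at most $2^{-T}/16$. Let $B$ be the event that it is at least $1/32$. Chebyshev's inequality gives $\Pr(B^c)\le2^{6-T}\le1/8$. Consequently $\Pr(B,\,R^*(\tau)=x)\ge1/8$ for every $\tau$ and $x$.

For an unbiased rule, (17) implies $\mathbb E\|D_t\|^2\ge1$. Hence

$$\mathbb E[\mathbf 1_B\,\mathcal E(R^*)]\ge\tfrac1{16}\,\mathbb E\sum_t\|D_t\|^2\ge T/16.$$

Some table in $B$ therefore has $\mathcal E\ge T/16$. Under that table, $\mathcal G=\|A\|^2\le1/4$, so $\mathcal G^2\le\mathcal E/T$. The bound for SAVE still holds because the table belongs to $B$. □

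*Proof of Theorem 6(d).* Let the first $T-1$ tokens be fair bits. Let $y_T=1$ with probability $1/4$ or $3/4$ according to $y_1$. Take the verifier $R'=y_T$ and exact evidence. The advantage is nonzero at $s_1$ and at every prefix $s_T$.

Suppose a rule with the stated properties exists. For sampled-token credit, (14) says that

$$\mu(s)=\mathbb E[c_t(\tau,1)-c_t(\tau,0)\mid s_t=s,\;y_t=y]$$

does not depend on $y$. Evaluating (15) on fields supported at $s$ gives $L_{ss}=P(s)\mu(s)I$. Safety implies $\mu\ge0$, and the endpoint budget implies $\sum_sP(s)\mu(s)=1$.

At each prefix $s_T$, we have $\bar a_{s_T}=\mu(s_T)A_{s_T}$, so exactness forces $\mu(s_T)=1$. These prefixes use the entire budget. Hence $\mu(s_1)=0$.

The positive semidefinite form (16) now has a zero diagonal block at $s_1$, which forces $L_{s_1u}=0$ for every $u$. Therefore $\bar a_{s_1}=0\ne A_{s_1}$, a contradiction. □
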